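\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\WV}{\textsc{Winner Verification}}
\newcommand{\CW}{\textsc{Candidate Winner}}

\title{Winner Verification and Candidate Winner for Multiwinner Rules:\\ Exact Crossing Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sonar, Dey and Misra showed that, for the Chamberlin--Courant and Monroe rules, checking that a committee wins is coNP-complete and checking that a candidate belongs to some winning committee is $\Theta_2^P$-complete. Their theorems concern unrestricted approval ballots and unrestricted rankings with Borda scores. They asked what happens in restricted domains.

We settle all twelve of their cases on $r$-crossing profiles, for every $r$. For Monroe, both completeness results already hold on single-crossing profiles. For Chamberlin--Courant they hold for $r\geq3$, and both problems are polynomial for $r\leq2$. Approval ballots are given together with rankings that witness the restriction. Borda scores can be replaced by any efficiently computable, strictly increasing integer sequence of polynomial growth. If the sequence instead grows at least geometrically and misrepresentation is summed, the candidate problem becomes $\Delta_2^P$-complete, at the same thresholds.
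\end{abstract}

\section{Introduction}

A multiwinner rule selects $k$ candidates to represent an electorate. The rules of Chamberlin and Courant~\cite{CC} and of Monroe~\cite{Mon} give each voter a representative on the committee and minimize the resulting misrepresentation. Monroe's rule also balances the sizes of the constituencies. Each rule is studied in three settings: approval ballots, rankings with total misrepresentation ($\ell_1$), and rankings with maximum misrepresentation ($\ell_\infty$).

Finding an optimal committee is NP-hard for both rules~\cite{PRZ,LB,BSU}. This does not determine the complexity of the two basic questions about the outcome. \WV{} asks whether a given committee is optimal, and \CW{} asks whether a given candidate belongs to an optimal committee. Sonar, Dey and Misra~\cite{SDM} showed that these are complete for coNP and $\Theta_2^P$, respectively, for both rules in all three settings, using Borda scores for rankings. They also observed that \CW{} is tractable for $\ell_1$-Borda Chamberlin--Courant (CC) on single-peaked profiles, and left other restricted domains open.

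We consider the standard hierarchy of $r$-crossing profiles, in which the voters can be lined up so that each pair of candidates changes order at most $r$ times. An optimal CC committee can be found in polynomial time for $r=1$~\cite{SYFE} and $r=2$~\cite{CW22}, and the task is NP-hard for $r=3$~\cite{MSV}. For Monroe, the closest earlier work is that of Skowron, Yu, Faliszewski and Elkind~\cite{SYFE}. They proved NP-hardness for $\ell_1$-Borda on single-crossing profiles, and gave an algorithm for $\ell_\infty$ when, in addition, every candidate is somebody's first choice. Chen, Hatschka and Simola~\cite{CHS} gave a polynomial algorithm for approval Monroe when the supporters of each candidate form an interval of voters. They call such profiles single-crossing. We use the term for the larger class of ballots that extend to single-crossing rankings~\cite{EL,CW23}.

\paragraph{Our Contribution.}
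We strengthen both theorems of~\cite{SDM} in two directions at once. We find the least number of crossings at which each case becomes hard, and we replace Borda by an arbitrary \emph{admissible} misrepresentation function. This class is defined in Section~2. It contains every efficiently computable, strictly increasing integer sequence starting at zero, as well as harmonic scores. An admissible function is \emph{steep} if it grows at least geometrically.

In both theorems, fix $r\geq1$, an admissible function $\alpha$, and one of the three settings. The input is an $r$-crossing profile, accompanied in the approval setting by witnessing rankings.

\begin{theorem}\label{thm:wv}
\WV{} is coNP-complete for Monroe for every $r\geq1$, and for CC for every $r\geq3$. For CC with $r\leq2$ it is in P.
\end{theorem}

\begin{theorem}\label{thm:cw}
\CW{} is in P for CC with $r\leq2$. For Monroe with $r\geq1$, and for CC with $r\geq3$, it is $\Theta_2^P$-hard and belongs to $\Delta_2^P$. In these cases it is
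\begin{enumerate}
\item $\Theta_2^P$-complete for approval ballots and for $\ell_\infty$;
\item $\Theta_2^P$-complete for $\ell_1$ if $\alpha$ is integer-valued and polynomially bounded;
\item $\Delta_2^P$-complete for $\ell_1$ if $\alpha$ is steep.
\end{enumerate}
\end{theorem}

Most of the work concerns Monroe with one crossing. The reduction of~\cite{SYFE} is tailored to sums of Borda scores. Ours starts from approval ballots and arranges the candidates in a planar grid. We force one winner at each node, and an averaging argument then forces each voter onto the lowest winner she approves. The equal constituency sizes become local linear equations, which can express any Boolean formula. One construction serves both problems, all three settings, and every admissible function.

\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$. An election has $m$ candidates and $n$ voters, and a committee is a set of $k$ candidates.

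\paragraph{Misrepresentation.}
A function $\alpha\colon\{1,2,\dots\}\to\mathbb Q$ is \emph{admissible} if $\alpha(1)=0$, the value $\alpha(i)$ is computable in time polynomial in $i$, and there is a constant $d\geq0$ such that
\[
\alpha(i+1)-\alpha(i)\geq(i+1)^{-d}\qquad\text{for all }i.
\]
It is \emph{steep} if, in addition, $\alpha(i+1)\geq\beta\alpha(i)$ for all $i$ and some constant $\beta>1$. The Borda function $i-1$, its positive integer powers, and the harmonic function $1-1/i$ are admissible. The function $2^{i-1}-1$ is steep. If $\alpha$ is steep, we fix a positive integer $\gamma$ with $\alpha(i+\gamma)\geq2\alpha(i)$ for all $i$. Otherwise we put $\gamma=1$.

A voter $v$ who ranks $c$ in position $i$ has cost $\rho(v,c)=\alpha(i)$. With approval ballots, $\rho(v,c)$ is $0$ if $v$ approves $c$ and $1$ otherwise.

\paragraph{The Rules.}
An assignment maps the voters to members of a committee. Its cost is the sum of the voters' costs in the approval and $\ell_1$ settings, and their maximum in the $\ell_\infty$ setting. A \emph{Monroe assignment} gives each member $\lfloor n/k\rfloor$ or $\lceil n/k\rceil$ voters. The CC score of a committee is the least cost of an assignment, and its Monroe score is the least cost of a Monroe assignment. Committees of minimum score win. As is customary, a CC member may have no voters. Our hardness proofs are unaffected if this is forbidden, because in our CC elections every winner is some voter's first choice.

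\paragraph{Crossings.}
A profile of rankings is \emph{$r$-crossing} if, for some order of the voters, the relative order of each pair of candidates changes at most $r$ times. An approval profile is $r$-crossing if its ballots are top segments of the rankings of an $r$-crossing profile. Such a profile is a \emph{witness}. All our reductions produce one.

\paragraph{The Classes $\Theta_2^P$ and $\Delta_2^P$.}
These consist of the problems solvable in polynomial time with, respectively, nonadaptive and adaptive queries to an NP oracle. We use two complete problems. \textsc{Vertex Cover Member} asks whether a given vertex lies in some minimum vertex cover of a given graph, and is $\Theta_2^P$-complete~\cite{HSV}. Deciding whether a Boolean formula is satisfiable with a lexicographically largest model that sets the last variable to $1$ is $\Delta_2^P$-complete~\cite{Kre}.

\paragraph{Marked Formulas.}
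A \emph{marked formula} is a satisfiable CNF formula $\varphi$ on variables $x_1,\dots,x_\nu$, together with a list $y_1,\dots,y_t$ of $t\geq1$ distinct variables among them. For a model $\sigma$, put
\[
Z(\sigma)=\{j\in[t]:\sigma(y_j)=0\}.
\]
A model is \emph{optimal} if it minimizes $\sum_{j\in Z(\sigma)}2^j$. The marked formula is \emph{monotone} if $Z(\sigma)$ is an initial segment of $[t]$ for every model $\sigma$. It is \emph{suitable} for a setting if it is monotone, or if the setting is $\ell_1$ with steep $\alpha$.

\begin{lemma}\label{lem:weights}
Let $0<w_1\leq\dots\leq w_t$. Suppose that the marked formula is monotone, or that $w_{j+1}\geq2w_j$ for all $j<t$. If the model $\sigma$ is optimal and the model $\tau$ is not, then
\[
\sum_{j\in Z(\tau)}w_j\geq w_1+\sum_{j\in Z(\sigma)}w_j .
\]
\end{lemma}
\begin{proof}
In the monotone case, $Z(\sigma)\subsetneq Z(\tau)$. In the other case, the largest index $j$ on which the two sets differ lies in $Z(\tau)$, and $\sum_{i<j}w_i\leq\sum_{i<j}(w_{i+1}-w_i)=w_j-w_1$.
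\end{proof}

\begin{definition}
An \emph{encoding} of a marked formula consists of an election, a committee size, a candidate $c^*$, and a polynomial-time computable injection $\sigma\mapsto W_\sigma$ from models to committees, such that
\begin{enumerate}
\item every winning committee is $W_\sigma$ for some optimal model $\sigma$;
\item $c^*\in W_\sigma$ if and only if $\sigma(x_1)=1$.
\end{enumerate}
\end{definition}

\section{Winner Verification Problems}

We construct encodings for Monroe and for CC, and then deduce Theorem~\ref{thm:wv}. The same encodings are used in Section~4.

\begin{theorem}\label{thm:monroe}
Fix a setting and an admissible $\alpha$. Given a suitable marked formula, one can construct in polynomial time a single-crossing encoding of it for the Monroe rule.
\end{theorem}

\begin{proof}
We first express the formula by equations on a grid and realize these equations by approval ballots. We then add the objective, and finally pass to rankings.

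\medskip\noindent\textbf{Step 1: Equations on a grid.}
Prepend $\nu$ copies of the clause $x_1\vee\neg x_1$ to $\varphi$. Let $\mu$ be the resulting number of clauses, and put $\omega=\nu+\mu$.

For each $(a,b)\in[\nu]\times[\mu]$ introduce a \emph{brick}, with a state $2\xi+\eta$ where $\xi,\eta\in\{0,1\}$. The bit $\xi$ stands for the value of $x_a$. The bit $\eta$ records whether one of $x_1,\dots,x_a$ satisfies clause $b$. A state is \emph{permitted} if it meets the following conditions.
\begin{itemize}
\item If $a=1$, then $\eta=1$ exactly when setting $x_1=\xi$ satisfies clause $b$.
\item If $a=\nu$ or $b\leq\nu$, then $\eta=1$.
\end{itemize}
Neighboring bricks are \emph{compatible} under the following conditions.
\begin{itemize}
\item Bricks $(a,b)$ and $(a,b+1)$ have the same $\xi$.
\item Brick $(a+1,b)$ has $\eta=1$ exactly when brick $(a,b)$ has $\eta=1$, or its own value for $x_{a+1}$ satisfies clause $b$.
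\end{itemize}
The choices of permitted, compatible states for all bricks correspond bijectively to the models of $\varphi$.

Place brick $(a,b)$ on the three cells $(p,q)\in\mathbb Z^2$ with
\[
q=a+b,\qquad |p-2(a-b+\mu)|\leq1 .
\]
Occupied cells satisfy $1\leq p\leq2\omega-1$ and $2\leq q\leq\omega$. Centers of bricks in the same row differ by multiples of $4$, so these bricks do not touch. Two bricks contain vertically adjacent cells exactly when they are neighbors in the sense above.

The \emph{entry} $s(p,q)$ of an empty cell is $0$. The entry of an occupied cell is the state of its brick, multiplied by $2$ if $q$ is even and by $8$ if $q$ is odd. The sum of two vertically adjacent entries therefore determines both of them.

The set of \emph{nodes} is
\[
U=\{(i,h):0\leq i\leq4\omega,\ 0\leq h\leq2\omega+4,\ i\equiv h \pmod 2\}.
\]
We call $i$ the column and $h$ the height. Each node reads two adjacent cells and forms a pair $(f,g)$:
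\begin{align*}
\text{odd node }(2p+1,2q+1)&:\quad f=s(p,q),\quad g=s(p+1,q);\\
\text{even node }(2p,2q)&:\quad f=g=-\tfrac12\bigl(s(p,q-1)+s(p,q)\bigr).
\end{align*}
The \emph{options} of a node are the pairs obtained by giving permitted states to the bricks it reads, compatible ones if it reads two bricks. Every node has an option, since $\varphi$ is satisfiable. All coordinates are integers in $[-24,24]$. At any one node, the options all have the form $(x,x)$, all have the form $(0,x)$, or all have the form $(x,0)$. Hence they form a chain in the coordinatewise order.

A node $(i,h)$ is \emph{inner} if $0<i<4\omega$ and $h\leq2\omega+2$. In that case $(i-1,h+1)$, $(i+1,h+1)$ and $(i,h+2)$ are nodes too. The other nodes read no brick and have only the option $(0,0)$.

A \emph{selection} chooses one option at each node. Extend $f$ and $g$ by zero outside $U$, and define
\begin{equation}\label{eq:D}
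D(i,h)=(g-f)(i,h)+(g-f)(i,h-2)+2f(i+1,h-1)-2g(i-1,h-1).
\end{equation}
Only inner nodes carry nonzero values, so $D$ vanishes outside $U$.

\begin{lemma}\label{lem:grid}
A selection satisfies $D\equiv0$ if and only if it arises from a model of $\varphi$. Distinct models give distinct selections.
\end{lemma}
\begin{proof}
Since $f=g$ at even nodes,
\[
D(2p,2q+2)=2f(2p+1,2q+1)-2g(2p-1,2q+1).
\]
So $D$ vanishes at all even nodes exactly when the odd nodes on the two sides of each cell agree on its entry $s(p,q)$. In that case the options at odd nodes give entry $0$ to each empty cell, and a single permitted state to each brick.

Assume this, and put $e(p,q)=s(p,q-1)+s(p,q)+2f(2p,2q)$. Substitution in~\eqref{eq:D} gives
\[
D(2p+1,2q+1)=e(p+1,q)-e(p,q).
\]
As $e(0,q)=0$, the function $D$ vanishes at all odd nodes exactly when $e\equiv0$. This says that each even node has selected the pair formed from its two entries. Their sum determines both entries, so that pair is an option only if the bricks concerned are compatible. Thus the solutions of $D\equiv0$ correspond bijectively to the choices of permitted, compatible states.
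\end{proof}

\noindent\textbf{Step 2: The ballots.}
For each node $u$, introduce a group $C_u$ with one candidate per option. Let $C$ be the union of the groups and let $k=|U|$. Selections are now committees. Write $W_\sigma$ for the selection arising from a model $\sigma$.

Order $C$ by column, then by increasing height, and then by the chain order within a group. Denote this order by $<$. Let $A_j^h$ be the set of candidates in column $j$ of height greater than $h$, with $A_{-1}^h=\emptyset$. Put
\[
M=288k+1,\qquad L=k(M+288)+1 .
\]
Each node $u=(i,h)$ is the \emph{home} of the following voters.
\begin{itemize}
\item \textbf{Block 1 (light voters).} These are present only if $u$ is inner. For each of the $48$ integers $\theta\in\{-23,\dots,24\}$ there are six voters:
\[
\begin{array}{ll}
\text{two left voters approving}&\{c\in C_u:f(c)<\theta\}\cup A_i^h\cup A_{i-1}^h,\\[2pt]
\text{one prefix voter approving}&\{c\in C_u:g(c)<\theta\}\cup A_i^h,\\[2pt]
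\text{one suffix voter approving}&\{c\in C_u:f(c)\geq\theta\}\cup A_i^h,\\[2pt]
\text{two right voters approving}&\{c\in C_u:g(c)\geq\theta\}\cup A_i^h\cup A_{i+1}^h.
\end{array}
\]
\item \textbf{Block 2 (medium voters).} There are $M$ voters approving $C_u\cup A_{i-1}^h$.
\item \textbf{Block 3 (heavy voters).} There are $L-M-\lambda_u$ voters approving $C_u\cup A_i^h$, where $\lambda_u\in[0,288]$ is defined next.
\end{itemize}

In any selection, each voter has a unique approved member of least height. The \emph{natural assignment} sends her to that member. Medium and heavy voters stay at home. If $(f,g)$ is selected at an inner node $(i,h)$, its light voters are distributed as follows:
\begin{equation}\label{eq:flow}
\begin{array}{c|cccc}
\text{destination}&(i,h)&(i-1,h+1)&(i+1,h+1)&(i,h+2)\\ \hline
\text{number}&144+g-f&48+2f&48-2g&48+g-f
\end{array}
\end{equation}
Let $\lambda_u$ be the sum of the constant terms of~\eqref{eq:flow} that arrive at $u$. It does not depend on the selection, and $\sum_u\lambda_u$ is the number of light voters. Hence there are $kL$ voters in total. By~\eqref{eq:D}, the natural assignment gives the member at $u$ exactly $L+D(u)$ voters.

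\begin{lemma}\label{lem:perfect}
A committee has a Monroe assignment in which every voter approves her representative if and only if it is $W_\sigma$ for a model $\sigma$. For $W_\sigma$, the natural assignment is such an assignment.
\end{lemma}
\begin{proof}
The claim about $W_\sigma$ follows from Lemma~\ref{lem:grid}. Conversely, let $\Phi$ be such an assignment for a committee $W$. Each member has $L$ voters.

A column with $\kappa$ nodes has at least $\kappa(L-M-288)>(\kappa-1)L$ heavy voters, and they approve nothing outside it. So it contains at least $\kappa$ members of $W$. Since $|W|=|U|$, it contains exactly $\kappa$.

Suppose that $W$ misses a group $C_u$ in column $i$, and let $\kappa'$ be the number of nodes in the columns before $i$. The $\kappa'$ members in those columns must serve all medium and heavy voters whose homes are there, and also the $M$ medium voters of $u$. These number at least $\kappa'(L-288)+M>\kappa'L$, which is impossible. Thus $W$ is a selection.

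Now add up, over all voters, the height of the representative. For $\Phi$, this total is $L\sum_{(i,h)\in U}h$. For the natural assignment it is $\sum_{(i,h)\in U}h\,(L+D(i,h))$. The totals agree, because by~\eqref{eq:flow} an option $(f,g)$ selected at height $h$ contributes
\[
(g-f)h+(2f-2g)(h+1)+(g-f)(h+2)=0
\]
to their difference. But the natural assignment is the unique minimizer of this total among assignments to approved members. So $\Phi$ is the natural assignment. Therefore $D\equiv0$, and Lemma~\ref{lem:grid} applies.
\end{proof}

\noindent\textbf{Step 3: Ordering the voters.}
Call a pair $(S,T)$ of subsets of $C$ \emph{ordered} if $c<c'$ for all $c\in S\setminus T$ and $c'\in T\setminus S$. This is the strong separation relation of Leclerc and Zelevinsky~\cite{LZ}. Nested sets are ordered both ways.

A \emph{tail} of a column consists of part of one group, its base, together with all higher groups of that column. It is a \emph{prefix tail} if the part is an initial segment of the base, and a \emph{suffix tail} if it is a final segment. The empty set and the sets $A_j^h$ are tails of both kinds.

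List the voters in rounds $i=0,\dots,4\omega$. Round $i$ consists of four classes, in this order:
\begin{enumerate}
\item the medium voters of column $i$, by increasing height of their homes;
\item the right voters of column $i-1$ and the left voters of column $i$;
\item the prefix voters of column $i$;
\item the suffix voters and heavy voters of column $i$.
\end{enumerate}

\begin{lemma}\label{lem:order}
If ballot $S$ precedes ballot $T$, then $(S,T)$ is ordered. This remains true if ballots of class~4 are replaced by arbitrary suffix tails of the same column.
\end{lemma}
\begin{proof}
Let $S$ belong to round $i$, so that it lies in columns $i-1$ and $i$. Intersect the ballots of round $i$ and all later rounds with column $i$. We obtain single groups by increasing height (class~1), then prefix tails (classes~2 and~3), and then suffix tails (class~4 and later rounds).

Any two terms of this sequence form an ordered pair. This is clear for two groups. A tail either contains a given group or has nothing below it, which handles a group followed by a tail. Two tails are nested if they have different bases or are of the same kind. Finally, an initial segment of a group followed by a final segment is ordered.

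So $(S,T)$ is ordered whenever $T\setminus S$ has no candidate in a column before $i$. This can fail only if both ballots lie in classes~1 and~2 of round $i$. In that case, let $h_S$ and $h_T$ be the heights of their homes.
\begin{itemize}
\item If $h_S<h_T$, the part of $T$ in column $i-1$ lies in $A_{i-1}^{h_S}\subseteq S$.
\item If $h_S>h_T$, then $T$ is in class~2. It contains both columns above height $h_T$, so $S\subseteq T$.
\item If $h_S=h_T$, the homes coincide by parity. If the home is in column $i$, the ballots agree on column $i-1$. Otherwise both belong to right voters, and they are nested.\qedhere
\end{itemize}
\end{proof}

\noindent\textbf{Step 4: The objective.}
Replace every voter by $t+1$ consecutive copies. From now on, let $m=|C|$, let $\Lambda=(t+1)L$, and let $n=k\Lambda$ be the number of voters.

For $a\in[\nu]$, let $u_a$ be the odd node that reads the middle and right cells of brick $(a,\nu+1-a)$. All these nodes have the same height $h^*=2\nu+3$. The brick must have $\eta=1$, so $C_{u_a}$ consists of two candidates $c_a^0<c_a^1$, one for each value of $x_a$. Set $c^*=c_1^1$.

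Each voter gives \emph{grade} $0$ to the candidates on her ballot and grade $t+1$ to the others, with $t$ exceptions. For each marked variable $y_j=x_a$, one heavy voter $v_j$ with home $u_a$ gives grade $j$ to $c_a^0$. In the natural assignment to $W_\sigma$, defined from the original ballots, $v_j$ receives grade $j$ for each $j\in Z(\sigma)$. Everybody else receives grade $0$.

\begin{lemma}\label{lem:grades}
Let $\Phi$ be a Monroe assignment to a committee $W$.
\begin{enumerate}
\item If $W$ is not of the form $W_\sigma$, at least $t+1$ voters receive grade $t+1$.
\item If $W=W_\sigma$, there are distinct voters, one for each $j\in Z(\sigma)$, such that the voter for $j$ receives grade at least $j$.
\end{enumerate}
\end{lemma}
\begin{proof}
In the first case, Lemma~\ref{lem:perfect} and Hall's theorem give a set $X$ of voters, before copying, who together approve $\kappa$ members of $W$, with $|X|\geq\kappa L+1$. These members have room for only $\kappa\Lambda$ of the $(t+1)|X|$ copies. At least $t+1$ copies therefore receive grade $t+1$.

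In the second case, compare $\Phi$ with the natural assignment. A voter \emph{rises} if her natural representative has height at most $h^*$ and her representative under $\Phi$ has height greater than $h^*$. She \emph{falls} in the reverse situation. Both assignments give each member $\Lambda$ voters, so equally many voters rise and fall. A falling voter is below the lowest member on her ballot, so she receives grade $t+1$. She is not one of the $v_j$, whose natural height is $h^*$.

For $j\in Z(\sigma)$, either $v_j$ receives grade at least $j$, or she receives grade $0$ and rises. Use $v_j$ herself in the former case, and match the latter cases to distinct falling voters.
\end{proof}

We next break ties between equal grades, as is done for weak orders in~\cite{EFLO}. Start from the order $<$. Obtain each voter's ranking of $C$ from the previous ranking by sorting it stably by her grades.

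Let $c<c'$. Suppose that some voter gives $c'$ a smaller grade than $c$, and a later voter does the opposite. Cutting their grades at suitable thresholds gives sets $S$ and $T$ with $c'\in S\setminus T$ and $c\in T\setminus S$. Each set is the voter's original ballot or, for a voter $v_j$, that ballot without its first candidate, which is a suffix tail. This contradicts Lemma~\ref{lem:order}. So once $c'$ has overtaken $c$, it stays ahead, and the rankings are single-crossing.

For the approval setting, let each voter approve her candidates of grade $0$. The rankings just constructed are a witness. By Lemma~\ref{lem:grades}, $W_\sigma$ has score $|Z(\sigma)|$, and every other committee has score greater than $t$. Since the marked formula is monotone, this is an encoding.

\medskip\noindent\textbf{Step 5: Rankings.}
We insert extra candidates so that grades become positions. The use of filler candidates to adjust positions, and of rotating rankings to keep the fillers occupied, follows Skowron et al.~\cite{SYFE}. To handle general $\alpha$, we first locate a range of positions on which it is nearly constant compared with its subsequent growth.

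Put $\Delta=(2n+1)m+\gamma(t+1)$ and $\varepsilon(B)=\alpha(B+m)-\alpha(B)$. Start with $B=n\Delta$. While some $i\in[2n-1]$ satisfies $\varepsilon(B+im)<\varepsilon(B)/2$, replace $B$ by $B+im$. After $J$ replacements, admissibility gives
\[
2^{-J}\varepsilon(n\Delta)\geq\varepsilon(B)\geq(n\Delta+2nmJ+1)^{-d}.
\]
The number $\varepsilon(n\Delta)$ has polynomially many bits. Hence the process ends after polynomially many steps, with $B$ polynomially bounded. At that point
\begin{equation}\label{eq:gap}
\alpha(B+2nm)-\alpha(B)=\sum_{i=0}^{2n-1}\varepsilon(B+im)>n\,\varepsilon(B).
\end{equation}

Number the voters $1,\dots,n$ in their single-crossing order. Introduce two lists of fillers, divided into segments as
\[
P=P_{n+1}\succ P_n\succ\dots\succ P_0,\qquad Q=Q_1\succ\dots\succ Q_{n+1}.
\]
The sizes are $|P_v|=|Q_v|=\Delta-m$ for $v\in[n]$, and
\[
|P_{n+1}|=B-(n-1)(\Delta-m),\qquad |P_0|=|Q_{n+1}|=B+\Delta .
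\]
For a list $E=e_1\succ\dots\succ e_R$, let $E^{(i)}$ be the list $e_i\succ\dots\succ e_R\succ e_{i-1}\succ\dots\succ e_1$. For $a<b$, it ranks $e_a$ above $e_b$ exactly when $i\leq a$. The new profile has three parts.
\begin{itemize}
\item \textbf{Opening guards.} For $i=|P|,\dots,1$, there are $\Lambda$ voters with ranking $P^{(i)}\succ C\succ Q$, where $C$ is ranked as by voter $1$.
\item \textbf{Original voters.} Voter $v\in[n]$ has the ranking
\[
Q_1\cdots Q_{v-1}\succ P_{n+1}\cdots P_{v+1}\succ[C\cup P_v]\succ P_{v-1}\cdots P_0\succ Q_v\cdots Q_{n+1}.
\]
The bracket occupies positions $B+1,\dots,B+\Delta$, and $C$ keeps its order from Step~4. Candidates of grade $0$ take consecutive positions starting at $B+1$. Candidates of grade $j\in[t+1]$ take consecutive positions starting at $B+2nm+\gamma j$. There is no overlap, since at most one candidate has a grade in $[t]$. The list $P_v$ fills the remaining positions in order.
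\item \textbf{Closing guards.} For $i=1,\dots,|Q|$, there are $\Lambda$ voters with ranking $Q^{(i)}\succ C\succ P$, where $C$ is ranked as by voter $n$.
\end{itemize}

This profile is single-crossing. Pairs within $C$ cross at most once by Step~4. Pairs within $P$ or within $Q$ cross once, among the respective guards. A member of $Q$ starts below all of $P\cup C$, passes all of it in one step, and stays above it. For $v\in[n]$, a member of $P_v$ is above $C$ before voter $v$ and below $C$ after her. Finally, $P_0$ drops below $C$ at voter $1$, and $P_{n+1}$ does so at the closing guards.

The new committee size is $k+|P|+|Q|$, so each member again serves $\Lambda$ voters. We claim that an assignment of globally minimum cost sends no guard to $C$. A guard pays more than $\alpha(B+\Delta)$ for any candidate of $C$, whereas an original voter pays at most that much. This proves the claim for $\ell_\infty$, since all guards can be given their first choices while the original voters go to $C$.

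For $\ell_1$, suppose that a guard is sent to $c\in C$. The committee has at least $k$ members in $C$. Choose a set $W$ of $k$ of them that includes $c$. As $n=k\Lambda$, the number of guards assigned to $W$ equals the number of original voters assigned outside $W$. Give those original voters the places of those guards, and send every guard to her first choice. This is a strictly cheaper Monroe assignment to $W\cup P\cup Q$, which proves the claim.

An assignment of minimum cost therefore fills all of $P\cup Q$ with guards, and assigns the original voters to a set $W\subseteq C$ of size $k$. It remains to show that $W=W_\sigma$ for an optimal model $\sigma$. Suppose not, and fix an optimal model $\sigma$. We compare with the natural assignment to $W_\sigma$, in which we give the guards their first choices.

For $\ell_\infty$, the marked formula is monotone, so the largest grade in the natural assignment is $|Z(\sigma)|$. By Lemma~\ref{lem:grades}, the assignment to $W$ uses a larger grade. A larger grade means a later position, even for different voters. So the assignment to $W$ costs strictly more, a contradiction.

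For $\ell_1$, put $w_0=0$ and $w_j=\alpha(B+2nm+\gamma j)-\alpha(B)$ for $j\in[t+1]$. If $\alpha$ is steep, then $w_{j+1}\geq2w_j$. An original voter who receives grade $j$ pays at least $\alpha(B)+w_j$. Let $K=n\alpha(B)+\sum_{j\in Z(\sigma)}w_j$. By Lemmas~\ref{lem:weights} and~\ref{lem:grades}, the assignment to $W$ costs at least $K+w_1$. The natural assignment costs at most $K+n\varepsilon(B)$, which is smaller by~\eqref{eq:gap}. This is again a contradiction.

Thus $\sigma\mapsto W_\sigma\cup P\cup Q$, with the candidate $c^*$, is an encoding.
\end{proof}

For CC we use variable cycles and clause triangles, as in the classical reductions to vertex cover. NP-hardness on three-crossing profiles is due to Misra, Sonar and Vaidyanathan~\cite{MSV}. Here we need to control all winning committees, for every admissible $\alpha$.

\begin{theorem}\label{thm:cc}
Fix a setting and an admissible $\alpha$. Given a suitable marked formula, one can construct in polynomial time a three-crossing encoding of it for the CC rule.
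\end{theorem}
\begin{proof}
Write $\varphi$ as a circuit of negations and binary conjunctions. For each gate $z=a\wedge b$, where $a$ and $b$ are literals, introduce variables $z,z'$ and the clauses
\[
\neg z\vee a,\qquad\neg z\vee b,\qquad\neg z'\vee a,\qquad\neg z'\vee\neg b,\qquad z\vee z'\vee\neg a .
\]
They force $z=a\wedge b$ and $z'=a\wedge\neg b$. Add the clause $o\vee o$ for the output literal $o$. The models of the new formula correspond bijectively to those of $\varphi$. Each of them satisfies exactly one literal of every three-literal clause.

Build a directed graph $G$ as follows.
\begin{itemize}
\item Each variable $x$ has a directed cycle of even length, labeled alternately $x$ and $\neg x$.
\item Each two-literal clause has a \emph{link}, that is, an arc joining two vertices labeled by its literals.
\item Each three-literal clause has a directed triangle with one corner per literal, and a link from each corner to a cycle vertex labeled by that literal.
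\item Each marked variable $y_j$ has a \emph{special} link from a vertex labeled $y_j$ to one labeled $\neg y_j$.
\end{itemize}
Make the cycles long enough that all links are vertex-disjoint and every variable cycle has a vertex on no link. Arcs other than special links are \emph{ordinary}.

Let $k$ be half the total length of the variable cycles plus twice the number of triangles. A set of at most $k$ vertices covering all ordinary arcs must take exactly one label class of each cycle and two corners of each triangle. Read the chosen labels as true. The links then say that all clauses hold, and that each omitted corner belongs to the unique true literal of its clause. These covers thus correspond bijectively to the models. Denote them by $W_\sigma$, and let $c^*$ be a vertex labeled $x_1$.

The candidates are the vertices and some dummies. Each voter has a \emph{list} of her first $R=2+\gamma t$ choices. Unspecified places are filled with dummies, each of which occurs in only one list. Put
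\[
N=k+\left\lceil\frac{t\,\alpha(3)}{\alpha(3)-\alpha(2)}\right\rceil .
\]
\begin{itemize}
\item \textbf{Ordinary voters.} For an ordinary arc $(a,b)$, there are voters whose lists begin $a\succ b$. There are $N$ of them if two ordinary arcs leave $a$, and $2N$ if only one does. In the approval setting they approve $a$ and $b$.
\item \textbf{Special voters.} For the special link $(a,b)$ of $y_j$, one voter lists $a$ first and $b$ in position $2+\gamma j$. In the approval setting she approves only $a$.
\end{itemize}

Keep the voters of each arc together, and order the arcs as follows. Traverse each variable cycle, starting from a vertex on no link. For each triangle, take the link at one corner and then traverse the triangle from that corner. Put the remaining links last. Every vertex lies on at most three arcs, and if it lies on three, then two of them are consecutive.

To complete the rankings, first order the candidates by first occurrence in the concatenated lists. Each voter then moves her list to the front of the previous ranking. A pair can change order only at a voter who lists one of its members, and it does not change at the first such voter. Four crossings would therefore give five voters who favor $c,c',c,c',c$ in turn, each listing the candidate she favors. Dummies are listed once, so $c$ and $c'$ are vertices. The voters of one arc agree on the vertices, so these five voters belong to five different arcs. Then $c$ lies on three arcs of which no two are consecutive, a contradiction. Hence the profile is three-crossing.

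Each vertex is the first choice of exactly $2N$ ordinary voters. Put $K=2N(|V(G)|-k)\alpha(2)$. In the approval, $\ell_1$ and $\ell_\infty$ settings, the scores of $W_\sigma$ are respectively
\[
|Z(\sigma)|,\qquad K+\sum_{j\in Z(\sigma)}\alpha(2+\gamma j),\qquad\alpha\bigl(2+\gamma\max Z(\sigma)\bigr),
\]
where $\max\emptyset=0$. By suitability and Lemma~\ref{lem:weights}, only optimal models minimize them.

Any other committee misses both ends of some ordinary arc. Its approval score is at least $N>t$. It contains at most $k$ dummies, so at least $N-k\geq1$ voters of that arc have no listed candidate on it. Its $\ell_\infty$ score is therefore at least $\alpha(R+1)$. It also omits at least $|V(G)|-k$ vertices, so its $\ell_1$ score is at least
\[
K+(N-k)\bigl(\alpha(R+1)-\alpha(2)\bigr)\geq K+t\,\alpha(R+1).
\]
In every setting it loses to each $W_\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wv}]
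The score of a committee can be computed in polynomial time. This is immediate for CC. For Monroe one uses minimum-cost flow, or a flow test at each threshold for $\ell_\infty$. A committee of smaller score thus certifies a negative answer, and the problem is in coNP.

For hardness, take a CNF formula $\psi$ and a new variable $y_1$, which is the only marked variable. Add the literal $y_1$ to every clause, and add the clause $\neg y_1\vee\neg z$ for each old variable $z$. The result is monotone. It has the model $\sigma_0$ in which only $y_1$ is true. Encode it by Theorem~\ref{thm:monroe} or Theorem~\ref{thm:cc}.

If $\psi$ is unsatisfiable, then $\sigma_0$ is the only model, so $W_{\sigma_0}$ wins. If $\psi$ is satisfiable, then $\sigma_0$ is not optimal, so $W_{\sigma_0}$ does not win. This proves coNP-hardness. The polynomial cases are covered by Theorem~\ref{thm:easy} below.
\end{proof}

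\section{Candidate Winner Problems}

We begin with the tractable cases. Constantinescu and Wattenhofer~\cite[Section~6]{CW22} proved the following. Suppose we are given a two-crossing profile of rankings, and rational costs $\rho$ such that $\rho(v,a)\leq\rho(v,b)$ whenever $v$ prefers $a$ to $b$. Then the least total cost of an assignment using at most $k$ candidates can be computed in polynomial time.

\begin{theorem}\label{thm:easy}
For CC on two-crossing profiles, \WV{} and \CW{} are in P in all three settings, for every admissible $\alpha$. In the approval setting, a witness is part of the input.
\end{theorem}
\begin{proof}
Adding members never increases a CC score, so the quoted algorithm computes the optimal score when costs are summed. For $\ell_\infty$, run it on the costs that are $1$ if $\rho(v,a)>\theta$ and $0$ otherwise, and find the least $\theta\in\{\alpha(1),\dots,\alpha(m)\}$ for which the optimum is zero. This solves \WV.

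Now let $c$ be the given candidate. The case $k=1$ is immediate. For $k\geq2$, put
\[
\rho_c(v,a)=\min\{\rho(v,a),\rho(v,c)\}.
\]
These costs are consistent with the same rankings, and the score of a set $S$ under $\rho_c$ equals that of $S\cup\{c\}$ under $\rho$. So the optimum for $\rho_c$ with $k-1$ seats is the best score of a committee containing $c$. Compare it with the optimal score.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cw}]
The polynomial cases are given by Theorem~\ref{thm:easy}.

\emph{Membership.} An NP oracle can decide whether some committee has score at most a given value, and whether some committee containing $c$ does. After clearing the denominators of $\alpha(1),\dots,\alpha(m)$, binary search finds both optima with polynomially many queries. This gives membership in $\Delta_2^P$. In cases~1 and~2 of the theorem, all scores lie in a known set of polynomial size. All queries can then be asked at once, which gives membership in $\Theta_2^P$.

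\emph{Hardness for $\Theta_2^P$.} Let $(G,w)$ be an instance of \textsc{Vertex Cover Member}, and let $t=2|V(G)|+1$. For $S\subseteq V(G)$, put $\pi(S)=2|S|$ if $w\in S$, and $\pi(S)=2|S|+1$ otherwise. Take a circuit that reads $S$, accepts exactly the vertex covers, and computes bits $y_1,\dots,y_t$ with $y_j=0$ exactly when $j\leq\pi(S)$. Convert it to CNF with one variable per gate, and let $x_1$ be the input bit for $w$. This is a monotone marked formula.

Its optimal models correspond to the vertex covers that minimize $\pi$. If some minimum vertex cover contains $w$, they all have $x_1=1$. Otherwise they all have $x_1=0$. In the encoding of Theorem~\ref{thm:monroe} or Theorem~\ref{thm:cc}, the candidate $c^*$ thus belongs to every winning committee in the first case, and to none in the second.

\emph{Hardness for $\Delta_2^P$.} Let the setting be $\ell_1$ with steep $\alpha$, so that every marked formula is suitable. Given a formula $\psi(z_1,\dots,z_t)$, consider
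\[
\psi\vee(\neg z_1\wedge\dots\wedge\neg z_t).
\]
This formula is satisfiable. Its lexicographically largest model has $z_t=1$ exactly when $\psi$ is satisfiable and has the same property. Convert it to CNF as above, mark $y_j=z_{t+1-j}$ for $j\in[t]$, and let $x_1=z_t$. The unique optimal model extends the lexicographically largest model. Hence $c^*$ belongs to a winning committee of the encoding exactly when that model has $z_t=1$.
\end{proof}

\section{Concluding Remarks}

Unless $\mathrm P=\mathrm{NP}$, both problems become hard at exactly one crossing for Monroe and exactly three for CC, in all three settings and for every admissible function. In our hard instances of \CW, the candidate lies in all winning committees or in none. The same lower bounds therefore apply to deciding whether a candidate belongs to every winning committee.

Some cases remain open. For $\ell_1$ with an admissible function outside cases~2 and~3 of Theorem~\ref{thm:cw}, such as the harmonic function, we only place \CW{} between $\Theta_2^P$ and $\Delta_2^P$. Our hardness results do not cover functions that are eventually constant. Finally, the algorithm for two-crossing approval ballots uses a witness. For single-crossing ballots a witness can be found in polynomial time~\cite{CW23}, and it would be useful to remove the assumption for two crossings as well.

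\begin{thebibliography}{99}
\bibitem{BSU} N. Betzler, A. Slinko and J. Uhlmann. On the computation of fully proportional representation. \emph{Journal of Artificial Intelligence Research} 47:475--519, 2013.
\bibitem{CC} J. R. Chamberlin and P. N. Courant. Representative deliberations and representative decisions: Proportional representation and the Borda rule. \emph{American Political Science Review} 77:718--733, 1983.
\bibitem{CHS} J. Chen, C. Hatschka and S. Simola. Efficient algorithms for Monroe and CC rules in multi-winner elections with (nearly) structured preferences. \emph{ECAI}, 2023.
\bibitem{CW22} A. Constantinescu and R. Wattenhofer. Voting in two-crossing elections. \emph{IJCAI}, 2022. arXiv:2205.00474.
\bibitem{CW23} A. Constantinescu and R. Wattenhofer. Recovering single-crossing preferences from approval ballots. \emph{WINE}, 2023. arXiv:2310.03736.
\bibitem{EFLO} E. Elkind, P. Faliszewski, M. Lackner and S. Obraztsova. The complexity of recognizing incomplete single-crossing preferences. \emph{AAAI}, 2015.
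\bibitem{EL} E. Elkind and M. Lackner. Structure in dichotomous preferences. \emph{IJCAI}, 2015.
\bibitem{HSV} E. Hemaspaandra, H. Spakowski and J. Vogel. The complexity of Kemeny elections. \emph{Theoretical Computer Science} 349:382--391, 2005.
\bibitem{Kre} M. W. Krentel. The complexity of optimization problems. \emph{Journal of Computer and System Sciences} 36:490--509, 1988.
\bibitem{LZ} B. Leclerc and A. Zelevinsky. Quasicommuting families of quantum Pl\"ucker coordinates. In \emph{Kirillov's Seminar on Representation Theory}, American Mathematical Society, 1998.
\bibitem{LB} T. Lu and C. Boutilier. Budgeted social choice: From consensus to personalized decision making. \emph{IJCAI}, 2011.
\bibitem{MSV} N. Misra, C. Sonar and P. R. Vaidyanathan. On the complexity of Chamberlin--Courant on almost structured profiles. \emph{ADT}, 2017.
\bibitem{Mon} B. L. Monroe. Fully proportional representation. \emph{American Political Science Review} 89:925--940, 1995.
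\bibitem{PRZ} A. D. Procaccia, J. S. Rosenschein and A. Zohar. On the complexity of achieving proportional representation. \emph{Social Choice and Welfare} 30:353--362, 2008.
\bibitem{SYFE} P. Skowron, L. Yu, P. Faliszewski and E. Elkind. The complexity of fully proportional representation for single-crossing electorates. \emph{Theoretical Computer Science} 569:43--57, 2015. arXiv:1307.1252.
\bibitem{SDM} C. Sonar, P. Dey and N. Misra. On the complexity of Winner Verification and Candidate Winner for multiwinner voting rules. \emph{IJCAI}, 2020. arXiv:2004.13933.
\end{thebibliography}

\end{document}
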